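# Screening the Lasso with Few Matrix–Vector Products Is as Hard as Finding a Sparse Dependency from Few Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic screening rests on the hope that a Lasso problem with a sparse solution can be cut down to its active atoms after a few applications of the dictionary. We exhibit a computational obstacle to this hope. We consider problems with $K$ atoms, a unique $s$-sparse solution, a constant dual margin, a polynomially conditioned active set and an inverse-polynomial penalty. The dictionary is accessed only through products with it and its transpose. Our main result is a reduction: any algorithm that solves these problems with $T$ adaptive products can find a nearly exact sparse $\pm1$ dependency among otherwise polynomially conditioned Gaussian variables from $O(T+s)$ independent samples. Under the planted sparse vector hypothesis, when $s$ is a fixed power of $K$, polynomial-time solvers therefore need $\Omega(\min\{s^{2-\delta},K\})$ products for every $\delta>0$. Safely discarding a constant fraction of the inactive atoms needs as many, up to a logarithmic factor. With exponential time, $O(s\log K)$ products suffice for both tasks.

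## I. Introduction

We consider the Lasso [1],
$$
\tilde x=\arg\min_x F(x),\qquad F(x)=\tfrac12\|Dx-y\|^2+\lambda\|x\|_1, \tag{1}
$$
where the columns $d_1,\dots,d_K\in\mathbb R^N$ of the dictionary $D$ are called atoms. Following Bonnefoy, Emiya, Ralaivola and Gribonval [2], we call an algorithm *first-order* if it reaches the dictionary through products with $D$ and $D^T$. Such an algorithm can read the whole dictionary with $K$ products. We ask how many it needs when $\tilde x$ has only $s\ll K$ nonzero entries.

#### Screening tests

A safe screening test [3] returns atoms that are certain to be inactive in $\tilde x$. Such tests usually rely on the dual solution $\tilde\theta=(y-D\tilde x)/\lambda$: atom $i$ is inactive whenever $|d_i^T\tilde\theta|<1$. Dynamic screening [2] repeats the test at every iteration, reusing the products computed by the solver. The Gap Safe test [4] eventually removes every atom that satisfies this strict inequality.

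The number of iterations needed to reach that point can be bounded through the convergence rate of the solver [5]. Such bounds are polynomial in a condition number or an inverse accuracy. Sparsity gives fast convergence under restricted eigenvalue assumptions [6], but learned and exemplar-based dictionaries need not satisfy them. One would like a screening rule that is guaranteed to work after about $s$ products on any dictionary.

#### Lower bounds

The known lower bounds for linear systems [7]–[9] show that a few products carry too little information. They cannot exclude the desired rule, because about $s\log K$ products do carry enough (Proposition 4). Any obstacle must involve running time.

Obstacles of this kind have been studied for regression from independent samples. There is evidence that efficient algorithms need about $s^2$ samples on certain Gaussian designs [10], [11]. A sample, however, corresponds to one *random* product with $D^T$. The hard covariances in those works have only two distinct eigenvalues, so a constant number of *adaptive* products solves them. We are not aware of an earlier computational lower bound of this kind against adaptive products.

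#### Illustration

Take $s=K^{0.6}$. On the problems constructed below, every inactive atom satisfies $|d_i^T\tilde\theta|\le1/2$, so a rough estimate of $\tilde\theta$ would screen all of them. An exhaustive search does so safely after $O(K^{0.6}\log K)$ products.

Under the hypothesis of Section II-B, no polynomial-time algorithm solves these problems with $K/20$ products. No polynomial-time safe test can guarantee to remove a constant fraction of the inactive atoms after $o(K/\log K)$ products. Reading the whole dictionary is then essentially optimal.

#### Contributions

Section II-A gives an unconditional reduction (Algorithm 1 and Theorem 1). It uses $m$ Gaussian samples to answer about $m/8$ adaptive products of an arbitrary first-order algorithm, for a Lasso problem whose solution is the sparse dependency hidden in the samples.

Section II-B applies the reduction to sparse regression with Gaussian design (Corollary 2) and to the planted sparse vector problem (Corollary 3). The second application gives the conditional lower bounds. Section II-C shows that they cannot hold without a restriction on running time. Section III discusses their limits. The proofs of Theorem 1 and Proposition 4 are in the Appendix.

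## II. From Samples to Products

*Notation and definitions.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the least singular value, and $D_S$ for the columns of $D$ indexed by $S$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. We write $\operatorname{Gram}(B)=B^TB$.

All algorithms, including those in the hardness hypothesis, may use exact arithmetic operations, square roots, comparisons and Gaussian samples at unit cost.

**Definition 1 (Well-posed sparse problems).** The class $\mathcal C(s,Q)$ contains the problems (1) such that:

1. $N,K\le Q$ and $\lambda\ge1/Q$, and $y$ and all atoms have norm at most $1$;
2. the solution is unique, its support $S$ has size $s$, and $3/4\le|\tilde x_i|\le5/4$ on $S$;
3. $\sigma_{\min}(D_S)\ge1/Q$, and $|d_i^T\tilde\theta|\le1/2$ for all $i\notin S$.

This class is closed under the removal of inactive atoms.

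**Definition 2 (First-order algorithms).** A first-order algorithm receives $y,\lambda,s,Q$ and the dimensions. It may request exact products $Dx$ and $D^T\theta$ for rational vectors $x$ and $\theta$, chosen adaptively and possibly at random. It has no other access to $D$.

- It is a *solver* for a set of problems if, on each of them, it returns $x$ with $F(x)-F(\tilde x)\le Q^{-4}$ with probability at least $2/3$.
- It is a *safe test of efficiency* $\eta\in(0,1]$ if, on each of them, it always returns a set of inactive atoms, and this set has expected size at least $\eta(K-s)$.

A product with a screened dictionary counts as one product. Queries need not lie in the span of earlier answers, so sketching methods are covered.

A solver identifies the support. Indeed, on $\mathcal C(s,Q)$,
$$
F(x)-F(\tilde x)=\tfrac12\|D(x-\tilde x)\|^2+\lambda\sum_i\big(|x_i|-x_i\,d_i^T\tilde\theta\big)\ge\tfrac12\|D(x-\tilde x)\|^2+\tfrac\lambda2\|x_{S^c}\|_1. \tag{2}
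$$
Accuracy $Q^{-4}$ gives $\|x_{S^c}\|_1\le2Q^{-3}$, and then $\|x_S-\tilde x_S\|=O(1/Q)$.

### A. The general reduction

Let $p=K+1$, and index the coordinates of $\mathbb R^p$ by $0,\dots,K$. Let $x^*\in\{0,\pm1\}^K$ have $s\ge1$ nonzero entries. Put $v=(1,x^*)$, and let $P$ be the orthogonal projection onto $v^\perp$.

We observe a matrix $Z\in\mathbb R^{m\times p}$ with independent rows of law $\mathcal N(0,\Sigma)$. The covariance is unknown, positive definite, and satisfies
$$
q^{-1}P\preceq\Sigma\preceq I,\qquad v^T\Sigma v\le q^{-c}. \tag{3}
$$
Here $q\ge p$ is known and $c$ is a large absolute constant. Thus $v$ is a nearly exact dependency among the variables, and it is the only one.

Set $T=\lfloor m/8\rfloor$, $N=m+T+1$, $\alpha=q^{-8}/2$ and $t=q^{-c_1}$, where $c_1$ is another absolute constant. Draw an $m\times m$ Gaussian matrix $M$ and a uniformly random $N\times N$ orthogonal matrix $U$. With $\ell=(-(s+1),x^*)$, define a Lasso problem by
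$$
B=\begin{bmatrix}MZ\\ \sqrt t\,\ell^T\\ 0_{T\times p}\end{bmatrix},\qquad[-y,\;D]=\alpha UB,\qquad\lambda=\alpha^2t. \tag{4}
$$

The faint row $\sqrt t\,\ell^T$ supplies a dual certificate for $x^*$. It depends on $x^*$, so the reduction cannot construct it. Up to the factor $\alpha^2$, this row adds $\frac t2(x^{*T}x-s-1)^2$ to the objective, with gradient $-tx^*$ at $x^*$.

The concave function $-\frac t2\|x\|^2$ has the same gradient at $x^*$, and it is known. Algorithm 1 uses it instead. The resulting quadratic form is indefinite, so it does not come from any dictionary. We will show that the factor $M$ prevents $T$ products from detecting the substitution.

**Algorithm 1: Running a first-order algorithm on samples**

*Input:* $Z,s,q$ and a first-order algorithm $\mathcal A$.

1. Draw independent Gaussian matrices $M\in\mathbb R^{m\times m}$, $G\in\mathbb R^{m\times T}$, $G_1\in\mathbb R^{T\times T}$ and a Gaussian vector $g\in\mathbb R^T$.
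2. With $e_0$ the basis vector of coordinate $0$, form the symmetric matrix
$$
H_{\rm sim}=\operatorname{Gram}([MZ,G])+\begin{bmatrix}0&0\\0&G_1^TG_1\end{bmatrix}+E,\qquad
E=\begin{bmatrix}t\operatorname{diag}(s+1,-I_K)&-\sqrt t\,e_0g^T\\-\sqrt t\,ge_0^T&gg^T\end{bmatrix}.
$$
3. Give $H_{\rm sim}$ to the procedure of Lemma 8, which answers products from a Gram matrix. Multiply its answers by $\alpha$.
4. Obtain $y$ as the answer to the query $-e_0$. Run $\mathcal A$ with this $y$, with $\lambda=\alpha^2t$ and $Q=q^c$, answering its products by the same procedure. Return its output.

**Theorem 1.** *There are absolute constants $c_1,c$ with the following property. Suppose that (3) holds and $\max\{s,16\}\le m\le K/2$.*

1. *With probability $1-O(1/q)$, problem (4) belongs to $\mathcal C(s,q^c)$ and satisfies $\|\tilde x-x^*\|_\infty\le1/4$. It always has $N\le K$.*
2. *Let $\mathcal A$ be any first-order algorithm that makes fewer than $T=\lfloor m/8\rfloor$ products. The output of Algorithm 1 is within total variation distance $O(1/q)$ of the output of $\mathcal A$ on the random problem (4).*

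*Apart from running $\mathcal A$, Algorithm 1 takes time polynomial in $q$.*

### B. Instances of the reduction

#### 1) Sparse regression

Suppose that we observe independent pairs $(a_j,b_j)$, where $a_j\sim\mathcal N(0,\Sigma_0)$ and $b_j=a_j^Tx^*+\sigma\xi_j$, with independent standard Gaussian $\xi_j$. The number of samples that efficient algorithms need for a general $\Sigma_0$ is a central question in sparse regression [10]–[12]. Progress on first-order solvers would transfer to it directly.

**Corollary 2.** *There is an absolute constant $c'$ for which the following holds when $q>K$ is large enough. Suppose that $\mathcal C(s,q^{c'})$ has a solver using $T_0$ products and $\operatorname{poly}(q)$ time. Then $O(T_0+s)$ samples and $\operatorname{poly}(q)$ time suffice to recover any $x^*\in\{0,\pm1\}^K$ with $s$ nonzero entries, with probability at least $3/5$. This holds for every unknown $\Sigma_0$ with $q^{-1}I\preceq\Sigma_0\preceq I$ and every $0<\sigma\le q^{-c'}$.*

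*Proof.* Let $\Sigma$ be the covariance of $(-b_j,a_j)/\sqrt{s+2}$. For $z=(x_0,x)$ and $h=x-x_0x^*$,
$$
z^T\Sigma z=\frac{\sigma^2x_0^2+h^T\Sigma_0h}{s+2},\qquad\|Pz\|^2\le\|h\|^2\le(s+1)\|z\|^2.
$$
With $c'=3c$, condition (3) therefore holds with $q^3$ in place of $q$. Apply Theorem 1 with $m=\max\{s,8T_0+16\}$, and round the output using (2). If this $m$ exceeds $K/2$, ordinary least squares on $2K$ samples suffices instead. ∎

#### 2) The planted sparse vector problem

Draw $v$ uniformly among the vectors of $\{0,\pm1\}^p$ with $s+1$ nonzero entries, and set
$$
\Sigma=I-(1-p^{-b})\frac{vv^T}{s+1}. \tag{5}
$$
The kernel of $Z$ is then a random subspace that almost contains $v$.

**Hypothesis (Planted sparse vector).** *Fix any $a,\delta\in(0,1)$ and $b>0$. Let $s=\lceil K^a\rceil$ and $m=\lfloor\min\{s^{2-\delta},K/2\}\rfloor$. No polynomial-time algorithm finds the support of $v$ from $m$ samples of $\mathcal N(0,\Sigma)$ with probability at least $1/2$ for all large $K$.*

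This is the search form of the conjectured hardness of sparse PCA with a negative spike. It is supported by lower bounds against low-degree polynomials [10], [11], [13]; see also [14] for sparse vectors in random subspaces. The noise $p^{-b}$ matters, because lattice reduction can solve noiseless problems of this type [15].

**Corollary 3.** *Assume the hypothesis and fix $a,\delta\in(0,1)$. Let $s=\lceil K^a\rceil$, $Q=(K+1)^c$ and $L=\min\{s^{2-\delta},K\}$. Consider the problems of $\mathcal C(s,Q)$ with at most $K$ atoms. No polynomial-time first-order algorithm is, for all large $K$,*

1. *a solver using at most $L/20$ products, or*
2. *a safe test of efficiency $\eta=\eta(K)\ge1/K$ using at most $\eta L/(40\ln K)$ products.*

*Proof.* Take $q=p$ and $b=c+1$. Suppose first that we know one index in the support of $v$, and call it $0$. This way of passing from (5) to a regression problem is also used in [10], [11]. Since $v$ and $-v$ give the same covariance, we may assume $v_0=1$. Then (3) holds, and $L/20<\lfloor m/8\rfloor$ for large $K$.

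In case 1, Theorem 1 and (2) recover the support with probability at least $2/3-o(1)$.

In case 2, apply the test $r=\lceil\eta^{-1}\ln(10K)\rceil$ times, each time to the dictionary left by the previous round. The expected number of remaining inactive atoms is at most $K(1-\eta)^r\le1/10$. For large $K$, the total number of products is at most $L/20$. Theorem 1 recovers the support with probability at least $9/10-o(1)$.

It remains to remove the known index. We try all $p$ choices, stopping any run that exceeds its bound on time or products, and check each candidate support $S'$ of size $s+1$. Since $m\gg s\log K$, the usual subspace embedding bound and a union bound over supports [16] give, with probability $1-o(1)$,
$$
\tfrac12z^T\Sigma z\le\|Zz\|^2/m\le2z^T\Sigma z\quad\text{for all $(s+1)$-sparse }z.
$$
For the true support, $\sigma_{\min}(Z_{S'})^2/m\le2p^{-b}$. Any other candidate misses an entry of $v$, so its unit vectors satisfy $z^T\Sigma z\ge1/(s+1)$. The threshold $1/(4s+4)$ separates the two cases. We thus recover the support, contrary to the hypothesis. ∎

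#### 3) Large penalties

Screening is often used when $\lambda$ is a fixed fraction of $\lambda_*=\|D^Ty\|_\infty$, whereas $\lambda$ is small in (4). Corollary 3 also holds when $\lambda/\lambda_*$ tends to any prescribed ratio in $(0,1)$, provided that the bound $1/2$ in Definition 1 is relaxed to $1-1/Q$ and $c$ is increased.

To see this, fix $\tau>0$. Replace (4) by the problem with the $2K$ atoms $(1,\pm d_i)$, the observation $((1+\tau)s-\lambda,\;y)$ and the penalty $\tau s$. One product with the new dictionary costs one product with $D$, and its $\lambda_*$ equals $(1+\tau)s+O(1)$.

First replace $y$ by the vector $y_0$ of (8) in the Appendix. Put coefficient $1$ on each atom $(1,x_i^*d_i)$ with $x^*_i\ne0$. The residual then has correlation $\tau s-\lambda\pm\lambda x_i^*$ with $(1,\pm d_i)$. This equals $\tau s$ on the chosen atoms and lies in $[0,\tau s-\lambda]$ on the others.

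The perturbation argument following (8) preserves this support, with a margin of at least $\lambda/2$. A common rescaling restores the norm bounds, and accuracy $Q^{-4}$ still identifies the support. The proof of Corollary 3 then applies, with $2K$ atoms in place of $K$.

### C. The obstacle is computational

The next statement is a simple variant of the iterative Hessian sketch of Pilanci and Wainwright [17], with an exhaustive search as its inner step. We include it for comparison.

**Proposition 4.** *On $\mathcal C(s,Q)$, there is a first-order algorithm that uses $O(s\log Q)$ products and $Q^{O(s)}$ time, and that is both a solver and a safe test. With probability at least $0.99$, it discards every inactive atom.*

Under the hypothesis, requiring polynomial time therefore raises the number of products from nearly linear to at least nearly quadratic in $s$, until it reaches the order of $K$.

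## III. Discussion

For $s=\lceil K^a\rceil$ with $1/2<a<1$, and under the planted sparse vector hypothesis, sparsity and a wide dual margin do not by themselves make screening fast. No choice of safe region, dual point or underlying first-order solver changes this, as long as the computation takes polynomial time. A positive guarantee must use more, such as restricted eigenvalues or a larger product of penalty and margin.

The results have four limits.

- Theorem 1 is unconditional, but Corollary 3 rests on an unproved average-case hypothesis.
- The exponent $2$ comes from that hypothesis, and we do not prove a matching polynomial-time upper bound. Any stronger sample lower bound for a model satisfying (3) would transfer through Theorem 1.
- We count products rather than arithmetic operations. The bounds say little about coordinate descent, one sweep of which already counts as $K$ products.
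- The algorithm knows an upper bound on the norms of the atoms, but not their exact values. Sphere tests remain safe with such a bound. Our proof does not cover exactly normalized dictionaries.

## Appendix: Proofs

#### Base concept

The proof of Theorem 1 has four steps.

1. A few products cannot detect that a square Gaussian matrix is almost singular (Lemma 5).
2. Hence they cannot find a near-kernel vector of a wide matrix that has been multiplied by it (Lemma 6).
3. As long as no such vector is found, any small symmetric perturbation of the Gram matrix is invisible (Lemma 7).
4. Products with $D$ and $D^T$ can be simulated from a Gram matrix (Lemma 8).

Throughout, $\beta=q^4$. A Gaussian matrix with both dimensions at most $q$ satisfies
$$
\|\cdot\|\le\beta\quad\text{and}\quad\sigma_{\min}(\cdot)\ge1/\beta \tag{6}
$$
with probability $1-O(q^{-2})$. The first bound follows from Markov's inequality. For the second, it suffices to treat an $n\times n$ matrix. The distance from each column to the span of the others is distributed as $|\mathcal N(0,1)|$, so $\Pr(\sigma_{\min}\le u)\le n^{3/2}u$.

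#### Conditioning on a small determinant

The conditioning of a Gaussian matrix on adaptive products follows [7], [18]. The use of the small singular values of a square Gaussian matrix as a source of hardness is due to [7]. We work with the determinant, which handles products on both sides at once.

**Lemma 5.** *Let $M$ be an $m\times m$ Gaussian matrix, with $m\ge8$, and let $n\le m/4$. Consider a randomized procedure that makes at most $n$ products with $M$ and at most $n$ with $M^T$. Every event $\mathcal E$ determined by its randomness and its answers satisfies*
$$
\Pr(\mathcal E)^2\le3\lim_{\epsilon\downarrow0}\Pr\big(\mathcal E\;\big|\;|\det M|\le\epsilon\big).
$$

*Proof.* We may assume that there are exactly $n$ orthonormal queries on each side. Condition on the randomness and the answers, and complete the queries to orthonormal bases. In these bases, the first $n$ rows and columns of $M$ are known, and the remaining block is Gaussian.

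Choose a subspace $W$ of dimension $m-2n$ that is orthogonal to the $n$ right queries and to the $n$ known rows. Reveal also the restriction $C$ of $M$ to $W^\perp$. The columns of $M|_W$, in an orthonormal basis of $W$, are still independent centered Gaussian vectors with a common covariance. So are their projections onto $\operatorname{range}(C)^\perp$, whose covariance we denote by $\Lambda$. Consequently,
$$
|\det M|=Y\,|\det M'|,\qquad Y=\sqrt{\det(C^TC)\det\Lambda}.
$$
Here $Y>0$ almost surely, and $M'$ is a square Gaussian matrix of size $m-2n$, independent of $(Y,1_{\mathcal E})$.

The absolute determinant of a $k\times k$ Gaussian matrix is distributed as a product $\chi_1\cdots\chi_k$ of independent chi variables. Taking moments and dividing gives
$$
\mathbb EY^u=\prod_{k=m-2n+1}^m\mathbb E\chi_k^u
$$
for $u>-1$, and also for $u=-1$ by passing to the limit. This holds for every query strategy. Since $\mathbb E\chi_k\le\sqrt k$ and $\mathbb E\chi_k^{-1}\le(k-2)^{-1/2}$,
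$$
\mathbb EY\cdot\mathbb EY^{-1}\le\sqrt{\frac{m(m-1)}{(m-2n)(m-2n-1)}}\le3.
$$

The ratio $\Pr(|\det M'|\le u)/u$ is bounded and has a positive limit as $u\downarrow0$. This holds because $\chi_1$ has a bounded continuous density that is positive at $0$, and $\mathbb E\chi_k^{-1}<\infty$ for $k\ge2$. By dominated convergence, the limit in the statement equals $\mathbb E[1_{\mathcal E}/Y]/\mathbb EY^{-1}$. The Cauchy–Schwarz inequality gives $\Pr(\mathcal E)^2\le\mathbb E[1_{\mathcal E}/Y]\,\mathbb EY$, which concludes the proof. ∎

#### Hiding a perturbation

Let $16\le m\le p\le q$ and $T=\lfloor m/8\rfloor$. Take independent Gaussian matrices $A\in\mathbb R^{m\times p}$, $M\in\mathbb R^{m\times m}$, $G\in\mathbb R^{m\times T}$ and $G_1\in\mathbb R^{T\times T}$. Set
$$
R=[MA,\;G],\qquad H=R^TR+\operatorname{diag}(0,G_1^TG_1).
$$

A *probe* is a deterministic measurable procedure that acts on a symmetric matrix of size $p+T$. It first reads the last $T$ columns. It then adaptively multiplies the matrix by at most $T$ vectors $(x,0)$, where $x$ ranges over a fixed countable subset of $\mathbb R^p$. Its *view* is the list of its queries and answers.

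Let $\mathcal X$ be the span of the queries and of the last $T$ coordinate vectors, and let $X$ be an orthonormal basis of $\mathcal X$.

We will use one identity twice. Suppose that $RX$ is injective and $\Delta$ is symmetric. Define
$$
W=X^TR^TRX,\qquad\Pi=R^TRXW^{-1}X^T,\qquad V(R)=-RXW^{-1}X^T\Delta\big(I-\tfrac12\Pi^T\big).
$$
Since $\Pi^TX=X$, we have $R^TVX=-\frac12\Pi\Delta X$. We also have $V^TRX=-(I-\frac12\Pi)\Delta X$. Hence
$$
(R^TV+V^TR)X=-\Delta X. \tag{7}
$$

**Lemma 6.** *For every probe applied to $H$,*
$$
\Pr\big(\sigma_{\min}(RX)<\beta^{-12}\big)=O(1/q).
$$

*Proof.*

*Step 1: adding noise.* Fix a query sequence. By (7), the map $R\mapsto R^TRX$ is a submersion into the linear space $\{\Delta X:\Delta\text{ symmetric}\}$ wherever $RX$ is injective. Since $R$ has a density and $\dim\mathcal X\le m$, the matrix $HX$ has a density on this space.

Let $\Xi$ be an independent symmetric matrix with independent standard Gaussian entries on and above the diagonal. Translations are continuous in $L^1$. Hence the indicator that the probe asks the fixed sequence on $H+\nu\Xi$ converges in probability, as $\nu\downarrow0$, to the same indicator on $H$. There are countably many sequences, so the two runs ask the same queries with probability tending to $1$. It therefore suffices to prove the bound for the probe applied to $H+\nu\Xi$, for all small enough $\nu>0$.

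*Step 2: an observable consequence.* The first $p$ coordinates of $Hz$ are $A^TM^TRz$. From the view, compute a unit vector $\hat z=(x,u)\in\mathcal X$ that minimizes the norm of the first $p$ coordinates of $(H+\nu\Xi)\hat z$.

Suppose that $\sigma_{\min}(RX)<\beta^{-12}$, that $\nu\|\Xi\|\le\beta^{-12}$, and that $A,M,G$ satisfy (6). Then $\|A^TM^TR\hat z\|\le3\beta^{-10}$, so $\|MAx+Gu\|\le3\beta^{-8}$. If $\|u\|<\beta^{-5}$, this gives $\|Ax\|\le2\beta^{-3}$, while $\|x\|\ge1/2$. Thus one of the following events occurs:
$$
\mathcal E_1=\{\|Ax\|<\beta^{-2}\|x\|\},\qquad
\mathcal E_2=\{\|u\|\ge\beta^{-5}\text{ and }\|MAx+Gu\|\le3\beta^{-8}\}.
$$

Given $A,G,G_1,\Xi$, one can run the probe and decide both events with $T$ products with $M$ and $2T$ products with $M^T$. Apply Lemma 5 with $n=2T$. It remains to show that both events have probability $O(q^{-2})$ conditionally on $|\det M|\le\epsilon$, in the limit $\epsilon\downarrow0$ with $\nu$ fixed.

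*Step 3: the singular limit.* Under this conditioning, $\sigma=\sigma_{\min}(M)\le\epsilon^{1/m}$. Write $M=M_0+\sigma w_Lw_R^T$, where $w_L,w_R$ are the corresponding unit singular vectors.

Replacing $M$ by $M_0$ changes $A^TM^TMA$ by $\sigma^2A^Tw_Rw_R^TA$, and changes $G^TMA$ by $\sigma G^Tw_Lw_R^TA$. Both changes tend to zero. Because of the noise $\nu\Xi$, the joint law of the matrices $A,M,G,G_1$ and the view changes by $o(1)$ in total variation. We may therefore compute the view, and hence $\hat z$, from $M_0$. Condition on $M$.

The view is now independent of the row $w_R^TA$. Given the view, $w_R^TAx$ has law $\mathcal N(0,\|x\|^2)$. Hence $\mathcal E_1$ has probability at most $\beta^{-2}$.

On $\mathcal E_2$, we have $|w_L^TGu|\le3\beta^{-8}+\sigma\|A\|$, which is at most $\beta^{-2}\|u\|$ except with probability $o(1)$. Let $G_2$ be the $(T+1)\times T$ Gaussian matrix obtained by placing the row $w_L^TG$ above $G_1$. The view depends on $G_2$ only through $G_2^TG_2$. Given this Gram matrix and the view, $G_2u$ therefore has a uniformly random direction in $\mathbb R^{T+1}$.

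The first coordinate of $G_2u$ is $w_L^TGu$. By (6), $\|G_2u\|\ge\|u\|/\beta$ except with probability $O(q^{-2})$. A coordinate of a uniform unit vector has magnitude at most $1/\beta$ with probability $O(\sqrt T/\beta)$. Hence $\mathcal E_2$ also has limiting probability $O(q^{-2})$. ∎

**Lemma 7.** *There is an absolute constant $c_0$ such that, for every probe and every fixed symmetric $\Delta$ with $\|\Delta\|\le q^{-c_0}$, the views on $H$ and on $H+\Delta$ are within total variation distance $O(1/q)$.*

*Proof.* Fix $G_1$ and a matrix $M$ satisfying (6). Then $R=[R_1,R_2]$ has density
$$
\varphi(R)\propto\exp\big(-\tfrac12\|M^{-1}R_1\|_F^2-\tfrac12\|R_2\|_F^2\big).
$$
Fix also a query sequence, with basis $X$, and define
$$
\mathcal G_X=\{R:\|R\|\le2\beta^2,\ \sigma_{\min}(RX)\ge\beta^{-12}\}.
$$

Consider the larger set where $\|R\|\le3\beta^2$ and $\sigma_{\min}(RX)\ge\beta^{-12}/2$. On this set, $\|W^{-1}\|\le4\beta^{24}$. The field $V$ and its derivative are sums of boundedly many products of $R$, $W^{-1}$, $X$ and their transposes, each product containing one factor $\Delta$. Hence $V$ and its divergence are bounded by $\beta^{O(1)}\|\Delta\|$. Moreover, $\|\nabla\log\varphi\|\le\beta^{O(1)}$. The exponents are absolute constants.

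For $c_0$ large enough, a solution of $\dot R=V(R)$ that starts in $\mathcal G_X$ stays in the larger set until time $1$. The time-one map $\Phi$ is injective. Liouville's formula and (7) give, on $\mathcal G_X$,
$$
\varphi(\Phi(R))\,|\det\Phi'(R)|\ge(1-1/q)\,\varphi(R),\qquad
\big(\Phi(R)^T\Phi(R)+\Delta\big)X=R^TRX.
$$

Let $\mathcal B$ be a measurable set of views with the fixed query sequence. If $R\in\mathcal G_X$ produces a view in $\mathcal B$ without the perturbation, then $\Phi(R)$ produces the same view with it. Changing variables gives
$$
\Pr(\operatorname{view}(H+\Delta)\in\mathcal B)\ge(1-1/q)\Pr(\operatorname{view}(H)\in\mathcal B,\ R\in\mathcal G_X).
$$

Sum over the countably many query sequences, and integrate over $M$ and $G_1$. By (6) and Lemma 6, the unperturbed run violates the conditions on $M$ and $R$ with probability $O(1/q)$. Thus every set of views loses at most $O(1/q)$ of its probability under the perturbation. ∎

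#### Simulating products

**Lemma 8.** *Let $B\in\mathbb R^{N\times p}$ and $T\le N$. Let $\bar G\in\mathbb R^{N\times T}$ be Gaussian and $U$ uniformly random orthogonal. There is a polynomial-time procedure that reproduces the exact law of the answers to $T$ adaptive queries $UBx$ and $B^TU^T\theta$. It uses only the last $T$ columns of $\operatorname{Gram}([B,\bar G])$, and the product of that matrix with $(x,0)$ for each query $x$.*

*Proof.* The procedure maintains two orthonormal families $r_1,\dots,r_k$ and $f_1,\dots,f_k$, with $f_i$ standing for $Ur_i$. It stores each $f_i$ explicitly. It stores $r_i$ as a linear combination of earlier vectors $Bx$ and used columns of $\bar G$. All inner products needed below, and all vectors $B^Tr_i$, are then available from the Gram data.

- On a query $x$, orthogonalize $Bx$ against the $r_i$. If the remainder is nonzero, normalize it to obtain $r_{k+1}$, and draw $f_{k+1}$ uniformly among the unit vectors orthogonal to the $f_i$. Return $\sum_i(r_i^TBx)f_i$.
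- On a query $\theta$, orthogonalize $\theta$ against the $f_i$. If the remainder is nonzero, normalize it to obtain $f_{k+1}$, and obtain $r_{k+1}$ by orthonormalizing the next unused column of $\bar G$ against the $r_i$. Return $\sum_i(f_i^T\theta)B^Tr_i$.

Given the relations $Ur_i=f_i$, the matrix $U$ is a uniformly random isometry between the two orthogonal complements. Unused columns of $\bar G$ are independent of the past answers. Both steps therefore sample the correct conditional law. ∎

The procedure can be run on any symmetric matrix. It stops with a failure symbol if it meets a negative squared norm or a division by zero.

#### Proof of Theorem 1

Write $Z=A\Sigma^{1/2}$, where $A$ is Gaussian.

*Part 2.* Stack $G$, $g^T$ and $G_1$ to form $\bar G$, and let $H_{\rm real}=\operatorname{Gram}([B,\bar G])$, with $B$ as in (4). By Lemma 8, running Algorithm 1 with $H_{\rm real}$ in place of $H_{\rm sim}$ reproduces exactly the run of $\mathcal A$ on (4). One of the $T$ queries is used to obtain $y$.

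The difference between the two matrices is
$$
\Delta=H_{\rm real}-H_{\rm sim}=
\begin{bmatrix}t\big(\ell\ell^T-\operatorname{diag}(s+1,-I_K)\big)&\sqrt t\,(\ell+e_0)g^T\\ \sqrt t\,g(\ell+e_0)^T&0\end{bmatrix}.
$$
We have $\ell^Tv=-1$, $e_0^Tv=1$ and $\operatorname{diag}(s+1,-I_K)v=-\ell$. Hence $\Delta$ annihilates $(v,0)$. Equivalently, $\Delta=\bar P\Delta\bar P$ with $\bar P=\operatorname{diag}(P,I_T)$.

Put $J=\operatorname{diag}(\Sigma^{1/2},I_T)$ and $\Delta'=J^{-1}\Delta J^{-1}$. Then
$$
H_{\rm sim}=JHJ+E,\qquad H_{\rm real}=J(H+\Delta')J+E.
$$
By (3), $\|\bar PJ^{-1}\|^2\le q$, so $\|\Delta'\|\le q\|\Delta\|$. This bound does not depend on how small $v^T\Sigma v$ is. When $\|g\|\le\beta$, we have $\|\Delta\|\le q^{O(1)}\sqrt t$. Choose $c_1$ so that $\|\Delta'\|\le q^{-c_0}$.

Condition on $g$ and on the internal randomness of $\mathcal A$ and of the procedure of Lemma 8. The computation is then a probe applied to $H$ or to $H+\Delta'$, with queries in the countable set $\Sigma^{1/2}\mathbb Q^p$. Lemma 7 proves part 2.

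*Part 1.* Suppose that $A$ and $M$ satisfy (6). The choice of $\alpha$ makes the norms of $y$ and of all atoms at most $1$. From (4),
$$
y-Dx^*=-\alpha UBv=\alpha U(-MZv,\ \sqrt t,\ 0).
$$
Define $y_0=y+\alpha U(MZv,0,0)$. Then
$$
D^T(y_0-Dx^*)=\lambda x^*,\qquad\|y-y_0\|\le\alpha\beta^2\sqrt{v^T\Sigma v}\le q^{-c/2}. \tag{8}
$$
Since $x^*\in\{0,\pm1\}^K$, it is a subgradient of $\|\cdot\|_1$ at itself. So $x^*$ solves the Lasso with observation $y_0$, and its residual is orthogonal to every atom outside $S=\operatorname{supp}x^*$.

The Lasso residual is the projection of the observation onto the convex set $\{r:\|D^Tr\|_\infty\le\lambda\}$. Both the residual and the fitted vector are therefore $1$-Lipschitz functions of the observation. For any solution $\tilde x$ with observation $y$,
$$
\lambda|d_i^T\tilde\theta|\le q^{-c/2}\quad(i\notin S),\qquad\|D(\tilde x-x^*)\|\le q^{-c/2}.
$$

For $z\in\mathbb R^p$ supported on $S$, condition (3) gives
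$$
z^T\Sigma z\ge\frac{\|Pz\|^2}{q}\ge\frac{\|z\|^2}{q(s+1)}\ge\frac{\|z\|^2}{q^2}.
$$
The restriction of $A$ to the fixed $s$-dimensional space of these vectors $\Sigma^{1/2}z$ is an $m\times s$ Gaussian matrix. By (6), $\sigma_{\min}(D_S)\ge\alpha/(\beta^2q)$ with probability $1-O(q^{-2})$.

Finally, choose $c$ so large that $q^{-c/2}\le\frac14\min\{\lambda,\alpha/(\beta^2q)\}$. Then $|d_i^T\tilde\theta|\le1/4$ outside $S$, so every solution is supported on $S$. The solution is unique because $D_S$ is injective, and $\|\tilde x-x^*\|\le1/4$. All conditions of Definition 1 hold with $Q=q^c$. ∎

#### Proof of Proposition 4

Let $\Psi$ be an $n\times N$ matrix of independent entries $\pm n^{-1/2}$, with $n=O(s\log Q)$. Computing $\Psi D$ takes $n$ products. By the subspace embedding bound and a union bound over supports [16], with probability at least $0.99$,
$$
\big|\|\Psi Dz\|^2-\|Dz\|^2\big|\le\tfrac18\|Dz\|^2\quad\text{for all $2s$-sparse }z.
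$$

Let $\mathcal Z$ be the set of $s$-sparse vectors with entries in $[-2,2]$ on a rational grid of mesh $h=Q^{-O(1)}$ containing $0$. Start from $x=0$. At each step, compute $D^T(Dx-y)$ with two products, and find by enumeration a minimizer $x^+\in\mathcal Z$ of
$$
z\mapsto(z-x)^TD^T(Dx-y)+\tfrac12\|\Psi D(z-x)\|^2+\lambda\|z\|_1.
$$
Up to an additive constant, this function differs from $F(z)$ by at most $\frac1{16}\|D(z-x)\|^2$.

Write $e(x)=F(x)-F(\tilde x)$. Rounding $\tilde x$ gives $\hat x\in\mathcal Z$ with the same signs, so $e(\hat x)\le(sh)^2/2$ by (2). Inequality (2) also gives $\|D(z-x)\|^2\le4e(z)+4e(x)$. Comparing $x^+$ with $\hat x$ yields
$$
e(x^+)\le e(\hat x)+\tfrac14\big(e(\hat x)+e(x^+)+2e(x)\big),
\quad\text{so}\quad
e(x^+)\le\tfrac23e(x)+\tfrac53e(\hat x).
$$
Thus $O(\log Q)$ steps reach any fixed inverse-polynomial accuracy, for a suitable $h$.

Finally, apply the Gap Safe test [4], using $1$ as a bound on the norms of the atoms. It rescales the residual to a dual feasible point $\theta$, and discards atom $i$ if
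$$
|d_i^T\theta|+\sqrt{2\,\mathrm{gap}}/\lambda<1.
$$
This test is always safe, because $\|\theta-\tilde\theta\|\le\sqrt{2\,\mathrm{gap}}/\lambda$. By (2), the residual is within $\sqrt{2e(x)}$ of $\lambda\tilde\theta$, so the duality gap is at most $Q^{O(1)}\sqrt{e(x)}$. For a small enough inverse-polynomial accuracy, the radius is below $1/4$, and every inactive atom is discarded. ∎
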